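\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\sJ}{\mathsf J}
\newcommand{\tw}{\widetilde w}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
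\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Turnpike cascades for parameter-dependent systems with averaged observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the possible long-time limits of linear-quadratic tracking problems for parameter-dependent systems with $m$ controls and $p$ averaged observations. The coefficients are only assumed to be bounded, measurable and constant in time. If the optimal control and observation, rescaled to unit time, converge weakly, then the limit is a \emph{cascade}: a succession of at most $m+p+1$ turnpikes, each solving a static problem. For zero initial and terminal data we obtain a complete classification. Convergence of the time averages, for all constant targets of the control and the observation, forces strong convergence to a cascade. Its switching times are eigenvalues of the ergodic cost matrix, and the matrices that occur are exactly the symmetric ones with spectrum in $[0,1]$ and trace $p$. The limit may also fail to exist, and we identify all possible limit points. This answers a question of Hern\'andez, Lazar and Zamorano in the negative. For dissipative systems with collocated observation a cascade has only one stage, and we give a necessary and sufficient condition for it to exist.
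\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
We open with the problem and the statements. Fix integers $n,m,p\ge1$, put $d=m+p$, and let $(\Omega,\mathcal F,\mu)$ be a probability space with expectation $\E$. An \emph{ensemble} is a triple $(A,B,C)$ of bounded measurable real matrix functions on $\Omega$, of sizes $n\times n$, $n\times m$ and $p\times n$. A control $u$, which does not depend on $\omega$, produces a state and an averaged observation through
\begin{equation}\label{eq:state}
x_t(t,\omega)+A(\omega)x(t,\omega)=B(\omega)u(t),\qquad x(0,\omega)=x_0(\omega),\qquad y(t)=\E[C(\cdot)x(t,\cdot)].
\end{equation}
We call $w=(u,y)\in\R^d$ the \emph{pair} of the trajectory. Let $X=L^2(\Omega;\R^n)$. Given a target $\zeta=(v,z)\in\R^m\times\R^p$ and data $x_0,\psi\in X$, all independent of $T$, consider
\begin{equation}\label{eq:cost}
\min_{u\in L^2(0,T;\R^m)}\Big\{J^T(u)=\frac12\int_0^T\big(|u(t)-v|^2+|y(t)-z|^2\big)\,dt+\langle x(T),\psi\rangle_X\Big\}.
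\end{equation}
There is a unique optimal pair $w^T=(u^T,y^T)$. Its \emph{profile} is
\[
\tw^T(\tau)=w^T(T\tau),\qquad \tw^T\in\cH:=L^2(0,1;\R^d).
\]
The \emph{mean-square turnpike property} says that $\tw^T$ converges in $\cH$ to a constant as $T\to\infty$.

For $v=0$ and $p=n$, this is the problem of Hern\'andez, Lazar and Zamorano \cite{HLZ}. Under two coercivity hypotheses they obtain integral and exponential turnpike properties, and they ask what remains under other hypotheses. We drop all such hypotheses and ask which long-time behaviours are possible.

A \emph{flag} is a nondecreasing family $(S_\tau)_{0<\tau<1}$ of subspaces of $\R^d$. A flag changes at most $d$ times. Our first result says that every limit is a finite succession of turnpikes.

\begin{theorem}\label{Th:cascade}
Every ensemble has a flag $(S_\tau)$ with the following property. Suppose that, for some $\zeta,x_0,\psi$, the profile $\tw^T$ converges weakly in $\cH$ to a function $w$ as $T\to\infty$. Then there are $c,c'\in\R^d$ such that
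\begin{equation}\label{eq:cascade}
w(\tau)=\argmin_{\eta\in c+S_\tau}\Big\{\frac12|\eta-\zeta|^2+\langle c',\eta\rangle\Big\}\qquad\text{for a.e. }\tau\in(0,1).
\end{equation}
One can take $c=0$ if $x_0=0$, and $c'=0$ if $\psi=0$. In particular, $w$ is a step function with at most $m+p$ jumps, and its jumps are mutually orthogonal.
\end{theorem}

We call \eqref{eq:cascade} a \emph{turnpike cascade}. The proof rests on the invariance of the limits of admissible pairs under integration and dilation.

The next two theorems concern \emph{zero data}, that is, $x_0=\psi=0$. By linearity they also describe, for arbitrary data, the difference between the optimal pairs with targets $\zeta$ and $0$. For zero data, let $V(T)$ be the symmetric $d\times d$ matrix defined by
\[
\min J^T=\tfrac12\langle V(T)\zeta,\zeta\rangle,\qquad \zeta\in\R^d.
\]
Set
\[
\cM=\{M\in\R^{d\times d}:\ M=M^\top,\ 0\le M\le I,\ \tr M=p\}.
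\]
For $M\in\cM$, let $\Pi_M(\tau)$ be the spectral projection of $M$ for the interval $[0,\tau]$.

\begin{theorem}\label{Th:integral}
Consider any ensemble, with zero data.
\begin{enumerate}
\item[(a)] For all $T>0$ we have $V(T)/T\in\cM$. For all $T>0$, $M\in\cM$ and $\zeta\in\R^d$,
\begin{equation}\label{eq:universal}
\frac1T\int_0^T|w^T(t)-\Pi_M(t/T)\zeta|^2\,dt\le 3|\zeta|^2\Big(\frac1T\sup_{0<t\le T}\|V(t)-tM\|\Big)^{1/2}.
\end{equation}
\item[(b)] The following statements about the limit $T\to\infty$ are equivalent:
\begin{enumerate}
\item[(i)] $\frac1T\min J^T$ converges for every $\zeta\in\R^d$;
\item[(ii)] $\frac1T\int_0^Tw^T(t)\,dt$ converges for every $\zeta\in\R^d$;
\item[(iii)] $\tw^T$ converges strongly in $\cH$ for every $\zeta\in\R^d$.
\end{enumerate}
If they hold, the \emph{ergodic cost matrix} $M=\lim V(T)/T$ exists, $\tw^T\to\Pi_M(\cdot)\zeta$, and the flag of Theorem \ref{Th:cascade} is $S_\tau=\ran\Pi_M(\tau)$ for a.e. $\tau$.
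\item[(c)] Assume the statements in {\rm(b)}. Let $L:\R^d\to\R\cup\{+\infty\}$ be lower semicontinuous, strongly convex and finite near $0$. Then the profile of the pair minimizing $\int_0^TL(u,y)\,dt$, subject to \eqref{eq:state} with $x_0=0$, converges strongly in $\cH$ to $\tau\mapsto\argmin_{S_\tau}L$.
\end{enumerate}
\end{theorem}

Thus the switches can occur only at the eigenvalues of $M$, and the $d$ eigenvalues add up to the number of observations. The usual turnpike is the case in which $M$ is a projection.

The third result shows that $M$ is subject to no further restriction, and it covers the case in which there is no limit. For a measurable function $H$ with values in $\cM$ and for $s\in\CC$, let
\begin{equation}\label{eq:canonical}
\partial_r\Theta_H(r,s)=-s\,\Theta_H(r,s)H(r),\qquad \Theta_H(0,s)=I.
\end{equation}
Define $W_H\in L^2(0,1;\R^{d\times d})$ by
\begin{equation}\label{eq:WH}
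s\int_0^1e^{-s\tau}W_H(\tau)\,d\tau+e^{-s}I=\Theta_H(1,s);
\end{equation}
see Lemma \ref{lem:profiles}. Let $\cW$ be the set of all these functions $W_H$.

\begin{theorem}\label{Th:realization}
Take zero data.
\begin{enumerate}
\item[(a)] The set $\cW$ is compact in $L^2$. For every ensemble and every $T>0$, the derivative $V'(T)$ is an orthogonal projection of rank $p$, and $\tw^T=W_{V'(T\,\cdot)}\,\zeta$.
\item[(b)] For every measurable $H_*:(0,\infty)\to\cM$ there is an ensemble with
\[
V(T)=\int_0^TH_*(t)\,dt+O(T^{3/4})\qquad\text{as }T\to\infty.
\]
One can take $n=\max(m,p,2)$, $B=(I_m\ \,0)^\top$ and $C=(I_p\ \,0)$, with $\Omega$ a finite union of circles on which $A$ and the density of $\mu$ are real-analytic.
\item[(c)] Every $M\in\cM$ is the ergodic cost matrix of an ensemble of this form. There is also a single ensemble of this form for which every element of $\cW$ is a limit point of $W_{V'(T\,\cdot)}$ as $T\to\infty$.
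\end{enumerate}
\end{theorem}

In \cite[Section 6]{HLZ} it is proposed to study the integral and exponential turnpike properties under Assumption 6.2 of that paper. That assumption asks for bounded continuous matrix functions $K_C,K_B$ and a number $\alpha>0$ such that
\begin{equation}\label{eq:HLZassumption}
\langle (A+K_CC)f,\E f\rangle_X\ge\alpha|\E f|^2,\qquad \langle (A^\top+K_BB^\top)f,\E f\rangle_X\ge\alpha|\E f|^2,\qquad f\in X.
\end{equation}

\begin{corollary}\label{cor:question}
If $m=p\ge2$, the ensembles of Theorem \ref{Th:realization}{\rm(b)} have $B=C=I$ and satisfy \eqref{eq:HLZassumption}. For one of them, with zero data, $v=0$ and any $z\ne0$, the average $\frac1T\int_0^Ty^T\,dt$ has both $0$ and $z$ as limit points. Hence \eqref{eq:HLZassumption} implies neither the integral nor the exponential turnpike property.
\end{corollary}

Finally, we settle the turnpike question for dissipative ensembles with collocated observation. No spectral gap and no regularity of the law are required.

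\begin{theorem}\label{Th:dissipative}
Assume that $A+A^\top\ge0$ and $C=B^\top$ almost surely, and let $G(s)=\E[B^\top(sI+A)^{-1}B]$. The statements in Theorem \ref{Th:integral}{\rm(b)} hold if and only if
\[
N=\lim_{s\downarrow0}\,(I+G(s))^{-1}
\]
exists. In that case, for all $\zeta,x_0,\psi$, the profile $\tw^T$ converges strongly to a constant, namely the orthogonal projection of $\zeta$ onto $S=\{(Ne,e-Ne):e\in\R^m\}$.
\end{theorem}

The following points explain the scope of these results.
\begin{itemize}
\item Theorems \ref{Th:cascade}--\ref{Th:realization} use no controllability, stabilizability, detectability or spectral condition. They do not refer to the stationary equation $Ax=Bu$, which can predict the wrong turnpike even under the hypotheses of Theorem \ref{Th:dissipative} (Section \ref{sec:examples}).
\item In \eqref{eq:universal} the optimal costs control the optimal trajectories with an absolute constant. The exponent $1/2$ is optimal (Section \ref{sec:examples}).
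\item By Theorem \ref{Th:integral}(c), the flag and its switching times belong to the system and not to the cost. That statement allows closed convex constraints on $(u,y)$ having the origin in their interior.
\item The conclusions concern the pair $(u,y)$ in mean square. We make no claim about the individual states $x(t,\omega)$ or about pointwise exponential estimates.
\end{itemize}

\subsection{Existing literature}
Averaged control was introduced by Zuazua \cite{Z}. Besides \cite{HLZ}, turnpike results for parameter-dependent systems include \cite{HLeZ}, where every realization is penalized, and \cite{GuL}, which gives an integral result in terms of Gramians.

For general linear-quadratic problems, the exponential turnpike is known under stabilizability and detectability conditions \cite{PZ,TZZ,GSS}, whose necessity is studied in \cite{GL}. Beyond that framework, Han and Zuazua \cite{HZ} obtain an integral turnpike for weakly observable hyperbolic systems. Zuyev and Tr\'elat \cite{ZT} prove pointwise polynomial estimates for infinitely many oscillators. Sun and Yuan \cite{SY} characterize the initial states with an exponential turnpike in linear-convex problems without stabilizability. See \cite{TZ} for a survey. These works find conditions for a single steady state to attract the optimal trajectories. To our knowledge, the possible limits in the absence of any condition had not been classified. In \cite{EKPZ} the asymptotics of the value function are deduced from the turnpike property; Theorem \ref{Th:integral} goes in the opposite direction.

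The closest work in method belongs to inverse spectral theory. Fritzsche, Kirstein, Roitberg and Sakhnovich \cite[Section 3]{FKRS}, using L.~Sakhnovich's operator identities, recover a skew-self-adjoint Dirac system from an operator $I+\Gamma\Gamma^*$, where $\Gamma$ is a Volterra convolution. Their Theorem 3.7 is, in another language, the differential equation of our Proposition \ref{prop:transport}, and our Lemma \ref{lem:Weyl} is a version of their Weyl correspondence. We do not claim these finite-horizon identities as new, although we give direct proofs. Differentiating a time-invariant problem with respect to its horizon is also the idea behind the Chandrasekhar-type equations of Kailath \cite{Kai} and Lindquist \cite{Lin}.

Three other works suggested parts of the approach. Eichinger, Luki\'c and Simanek \cite{ELS} rescale canonical systems to connect universality limits with boundary values of Weyl functions, and Theorem \ref{Th:dissipative} is in that spirit. Katavolos and Power \cite{KP} study subspaces invariant under translations and dilations; Lemma \ref{lem:flag} is a much simpler fact of this type. The form of Theorem \ref{Th:realization}(b), though not its proof, follows Roy's realization theorem in the parametric geometry of numbers \cite{Roy}.

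\subsection{Organization of the paper}
Section \ref{sec:prelim} studies the functions $W_H$, the optimality system and the limits of admissible pairs. Theorems \ref{Th:cascade}, \ref{Th:integral}, \ref{Th:realization} and \ref{Th:dissipative} are proved in Sections \ref{sec:cascade}, \ref{sec:integral}, \ref{sec:realization} and \ref{sec:dissipative}, in this order. Section \ref{sec:examples} solves three examples. Section \ref{sec:open} contains an extension to Hilbert spaces and some questions.

\section{Preliminary results}\label{sec:prelim}

We write $^\top$ for the transpose, $^*$ for the adjoint, $\|\cdot\|$ for the operator norm of a matrix, and $\widehat f$ for the Laplace transform. Convolutions are causal: $(k*f)(t)=\int_0^tk(t-r)f(r)\,dr$. We put $\CC_+=\{\re s>0\}$ and $P=\diag(0_m,I_p)$.

\subsection{Canonical profiles}

\begin{lemma}\label{lem:profiles}
Let $H,H_1,H_2$ be measurable with values in $\cM$.
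\begin{enumerate}
\item[(a)] $\|\Theta_H(r,s)\|\le\max(1,e^{-r\re s})$ and $\Theta_H(r,-s)^\top=\Theta_H(r,s)^{-1}$. For imaginary $s$, the matrix $\Theta_H(r,s)$ is unitary.
\item[(b)] Formula \eqref{eq:WH} defines a unique $W_H$, and $\int_0^1W_H=I-\int_0^1H$. If $H\equiv M$, then $W_H=\Pi_M$.
\item[(c)] If $\delta=\sup_{0\le r\le1}\|\int_0^r(H_1-H_2)\|$, then $\|(W_{H_1}-W_{H_2})\zeta\|_\cH^2\le3\,\delta^{1/2}|\zeta|^2$.
\item[(d)] The set $\cW$ is compact.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $0\le H\le I$ and the identities
\[
\partial_r(\Theta_H\Theta_H^*)=-2(\re s)\,\Theta_HH\Theta_H^*,\qquad \partial_r\big(\Theta_H(r,s)\Theta_H(r,-s)^\top\big)=0.
\]

The function $(\Theta_H(1,s)-e^{-s}I)/s$ is entire, real for real $s$, and bounded by $2\max(1,e^{-\re s})/|s|$. By the Paley--Wiener theorem it is the Laplace transform of a real $L^2$ function supported in $[0,1]$. Differentiating \eqref{eq:WH} at $s=0$ gives the integral of $W_H$. If $H\equiv M$, then $\Theta_H(1,s)=e^{-sM}$, and we use $e^{-s\lambda}=s\int_\lambda^1e^{-s\tau}d\tau+e^{-s}$ on each eigenspace. This proves (b).

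For (c), put $D(r)=\int_0^r(H_1-H_2)$ and $\Theta_j(r)=\Theta_{H_j}(r,i\xi)$ with $\xi\in\R$. Then $(\Theta_1\Theta_2^*)'=-i\xi\,\Theta_1D'\Theta_2^*$. Integration by parts gives
\[
\Theta_1(1)\Theta_2(1)^*-I=-i\xi\,\Theta_1(1)D(1)\Theta_2(1)^*+\xi^2\int_0^1\Theta_1(H_1D-DH_2)\Theta_2^*\,dr.
\]
Here $H_1D-DH_2=(H_1-\frac12I)D-D(H_2-\frac12I)$ has norm at most $\delta$. Hence
\[
\|\Theta_1(1)-\Theta_2(1)\|\le\min\big(2,\ \delta|\xi|(1+|\xi|)\big).
\]
We may assume $\delta>0$. Since $\delta\le1$, the number $R=\delta^{-1/2}$ is at least $1$. By \eqref{eq:WH} and Plancherel's theorem,
\[
\|(W_{H_1}-W_{H_2})\zeta\|_\cH^2\le\frac{|\zeta|^2}{\pi}\Big(\int_0^R\delta^2(1+\xi)^2d\xi+\int_R^\infty\frac{4\,d\xi}{\xi^2}\Big)\le\frac{20}{3\pi}\,\delta^{1/2}|\zeta|^2.
\]

Finally, the primitives $r\mapsto\int_0^rH$ are exactly the functions that vanish at $0$ and have all their difference quotients in the compact convex set $\cM$. They form a compact set for the uniform norm, so (d) follows from (c).
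\end{proof}

For $H:(0,\infty)\to\cM$ we have $\Theta_H(T,s)=\Theta_{H(T\cdot)}(1,Ts)$. Therefore the function $w(t)=W_{H(T\cdot)}(t/T)\zeta$ on $(0,T)$ is characterized by
\begin{equation}\label{eq:unscaled}
s\int_0^Te^{-st}w(t)\,dt+e^{-sT}\zeta=\Theta_H(T,s)\zeta,\qquad s\in\CC.
\end{equation}
If $w$ is extended by $\zeta$ for $t>T$, this reads $\widehat w(s)=\Theta_H(T,s)\zeta/s$ on $\CC_+$.

\subsection{Time-dependent optimal control}
Define bounded operators by $\cA f=A(\cdot)f(\cdot)$, $\cB u=B(\cdot)u$ and $\cC f=\E[Cf]$. If $x_0=0$, then $y=k*u$ with $k(t)=\cC e^{-t\cA}\cB$. The \emph{transfer function} is $G(s)=\widehat k(s)=\E[C(sI+A)^{-1}B]$.

Let $\Gamma_T$ be convolution with $Tk(T\,\cdot)$ on $L^2(0,1;\R^m)$. Its graph $\cG_T\subset\cH$ consists of the profiles of all pairs on $(0,T)$ with $x_0=0$. For zero data, $\tw^T$ is the orthogonal projection of the constant $\zeta$ onto $\cG_T$. Consequently
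\begin{equation}\label{eq:average}
\frac1T\langle V(T)\zeta,\zeta\rangle=\dist(\zeta,\cG_T)^2,\qquad \frac1T\int_0^Tw^T(t)\,dt=\zeta-\frac{V(T)}{T}\zeta.
\end{equation}

For general data, convexity shows that the optimality system
\begin{equation}\label{eq:OS}
\begin{cases}
x_t+\cA x=\cB u,& x(0)=x_0,\qquad y=\cC x,\\
-\varphi_t+\cA^*\varphi=\cC^*(y-z),& \varphi(T)=\psi,\qquad u=v-\cB^*\varphi
\end{cases}
\end{equation}
is necessary and sufficient. In particular, its only solution for $\zeta=0$ and zero data is zero.

\begin{proposition}\label{prop:transport}
For zero data, $V'(T)$ is an orthogonal projection of rank $p$, and $\tw^T=W_{V'(T\,\cdot)}\zeta$.
\end{proposition}

\begin{proof}
The rescaled optimal control is $(I+\Gamma_T^*\Gamma_T)^{-1}(v+\Gamma_T^*z)$, and $\Gamma_T$ is smooth in $T$ for the operator norm. Thus $\varphi(0)$ is smooth in $T$. Since $(x,\varphi)$ solves an autonomous affine differential equation in $X\times X$ with bounded coefficients, it is jointly smooth in $(T,t)$. Write $w^T(t)=W(T,t)\zeta$.

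The quantity
\[
\tfrac12|y-z|^2-\tfrac12|\cB^*\varphi|^2+\langle\varphi,\cB v-\cA x\rangle_X
\]
has time derivative $-\langle\varphi_t,x_t\rangle+\langle\varphi_t,x_t\rangle=0$. Its values at $t=0$ and $t=T$ are $\frac12(|\zeta|^2-|u^T(0)|^2)$ and $\frac12|y^T(T)-z|^2$. Hence the linear map
\begin{equation}\label{eq:isometry}
\zeta\longmapsto\big(u^T(0),\ z-y^T(T)\big)
\end{equation}
is an isometry of $\R^d$, and therefore onto. It follows that
\[
E_0(T)=\{\zeta:\ y^T(T)=z\},\qquad E_1(T)=\{\zeta:\ u^T(0)=0\}
\]
are orthogonal complements, of dimensions $m$ and $p$. Let $H(T)$ be the orthogonal projection onto $E_1(T)$. It is smooth in $T$. Since $y^T(0)=0$ and $u^T(T)=v$ always hold,
\begin{equation}\label{eq:boundary}
W(T,0)H(T)=0,\qquad (W(T,T)-I)(I-H(T))=0.
\end{equation}

For fixed $\zeta$, both $\partial_T(x,\varphi)$ and $\partial_t(x,\varphi)$ solve the differential equations in \eqref{eq:OS} with target zero. Differentiating the boundary conditions gives
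\[
\partial_Tx=0\ \text{ at }t=0,\qquad (\partial_T+\partial_t)\varphi=0\ \text{ at }t=T.
\]
Now fix $T$. If $\zeta\in E_0(T)$, then $\varphi_t(T)=0$. So $\partial_T(x,\varphi)$ has zero data, and it vanishes. If $\zeta\in E_1(T)$, then $x_t(0)=0$. So $(\partial_T+\partial_t)(x,\varphi)$ has zero data, and it vanishes. Together these give the transport equation
\begin{equation}\label{eq:transport}
\partial_TW(T,t)+\partial_tW(T,t)\,H(T)=0,\qquad 0\le t\le T.
\end{equation}

Put $\Theta(T,s)=s\int_0^Te^{-st}W(T,t)\,dt+e^{-sT}I$. By \eqref{eq:transport}, an integration by parts and \eqref{eq:boundary},
\[
\partial_T\Theta=se^{-sT}(W(T,T)-I)(I-H)+sW(T,0)H-s\Theta H=-s\Theta H.
\]
As $\Theta(0,s)=I$, we get $\Theta=\Theta_H$, and \eqref{eq:unscaled} gives $\tw^T=W_{H(T\cdot)}\zeta$. Lemma \ref{lem:profiles}(b) and \eqref{eq:average} now show that $V(T)=\int_0^TH$.
\end{proof}

\subsection{Limits of admissible pairs}
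Call a family $(\cG_T)_{T>0}$ of subspaces of $\cH$ \emph{causal} if
\begin{enumerate}
\item[(C1)] $\rho*f\in\cG_T$ for all $f\in\cG_T$ and all scalar $\rho\in L^\infty(0,1)$;
\item[(C2)] $f(a\,\cdot)\in\cG_T$ for all $0<a\le1$ and $f\in\cG_{T/a}$.
\end{enumerate}
The graphs of the operators $\Gamma_T$ form a causal family. Indeed, scalar convolutions commute with $\Gamma_T$, and (C2) says that a trajectory on $(0,T/a)$ restricts to a trajectory on $(0,T)$.

\begin{lemma}\label{lem:flag}
Let $(\cG_T)$ be causal, and let $\cG=\{f\in\cH:\ \dist(f,\cG_T)\to0\text{ as }T\to\infty\}$.
\begin{enumerate}
\item[(a)] There is a flag such that $\cG=\{f\in\cH:\ f(\tau)\in S_\tau\text{ a.e.}\}$.
\item[(b)] If $f_T\in\cG_T$ and $f_T\rightharpoonup f$ as $T\to\infty$, then $f\in\cG$.
\item[(c)] Suppose that $f_T\rightharpoonup f$ in $\cH$, and that $f_{T/a}(a\,\cdot)-f_T\in\cG_T$ for all $T>0$ and $0<a\le1$. Then $f-c\in\cG$ for some $c\in\R^d$.
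\end{enumerate}
\end{lemma}

\begin{proof}
(a) The subspace $\cG$ is closed, and it is invariant under the convolutions in (C1) and the dilations in (C2). Let $f\in\cG$ and $F=1*f\in\cG$. As $a\uparrow1$,
\[
\frac{F(\tau)-F(a\tau)}{1-a}=\frac{\tau}{1-a}\int_a^1f(b\tau)\,db\longrightarrow\tau f(\tau)\quad\text{in }\cH.
\]
So $\cG$ is invariant under multiplication by polynomials. By approximation, it is invariant under multiplication by all bounded measurable scalar functions.

Define $S_\tau=\{\eta\in\R^d:\ \mathbf 1_{(\tau,1)}\eta\in\cG\}$. This is a flag. For $f\in\cG$ and $\sigma<\tau$,
\[
\mathbf 1_{(\tau,1)}\int_\sigma^\tau f=\mathbf 1_{(\tau,1)}\cdot\big(1*(\mathbf 1_{(\sigma,\tau)}f)\big)\in\cG.
\]
Thus $\int_\sigma^\tau f\in S_\tau$, and $f(\tau)\in S_\tau$ at every Lebesgue point. Conversely, the functions $\mathbf 1_{(\sigma,\tau)}\eta$ with $\eta\in S_\sigma$ belong to $\cG$. Since the flag is piecewise constant, they span a dense subspace of $\{f:f(\tau)\in S_\tau\text{ a.e.}\}$.

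(b) Let $\rho_\eps=\eps^{-1}\mathbf 1_{(0,\eps)}$. Convolution with $\rho_\eps$ is compact on $\cH$, so $\rho_\eps*f_T\to\rho_\eps*f$ strongly. Hence $\rho_\eps*f\in\cG$, and we let $\eps\to0$.

(c) By (b), $f(a\,\cdot)-f\in\cG$ for every $a$. By (a) and Fubini's theorem, $f(\sigma)-f(\tau)\in S_\tau$ for a.e. $(\sigma,\tau)$ with $\sigma<\tau$. Choose $\tau_0>0$ so that the flag is constant on $(0,\tau_0)$. By symmetry, the same inclusion then holds for a.e. $(\sigma,\tau)\in(0,\tau_0)\times(0,1)$. Take for $c$ the mean of $f$ over $(0,\tau_0)$.
\end{proof}

\section{Cascade turnpike property}\label{sec:cascade}

Let $\cR f(\tau)=f(1-\tau)$ and $\cG_T'=\cR(\cG_T^\perp)$. We have $\cG_T^\perp=\{(-\Gamma_T^*e,e)\}$, and $\cR\Gamma_T^*\cR$ is convolution with $Tk(T\,\cdot)^\top$. So $\cG'_T$ consists of the profiles of the pairs $(-\cB^*\phi,e)$ of the dual system
\begin{equation}\label{eq:dual}
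\phi_t+\cA^*\phi=\cC^*e
\end{equation}
with $\phi(0)=0$. In particular, $(\cG_T')$ is causal. From now on, $\cG$ and $\cG'$ denote the limit spaces of $(\cG_T)$ and $(\cG_T')$ in Lemma \ref{lem:flag}, and $(S_\tau)$ is the flag of $\cG$. They depend only on the ensemble, and $\cR\cG'\perp\cG$.

\begin{proof}[{\bf Proof of Theorem \ref{Th:cascade}}]
Let $0<a\le1$. On $(0,T)$, both $w^{T/a}$ and $w^T$ are pairs of \eqref{eq:state} with the same initial state. Hence $\tw^{T/a}(a\,\cdot)-\tw^T\in\cG_T$. By Lemma \ref{lem:flag}(c),
\begin{equation}\label{eq:primal}
w-c\in\cG\quad\text{for some }c\in\R^d.
\end{equation}
If $x_0=0$, then $\tw^T\in\cG_T$, and Lemma \ref{lem:flag}(b) allows $c=0$.

By \eqref{eq:OS}, the function $t\mapsto w^T(T-t)-\zeta$ is a pair of \eqref{eq:dual}, with $\phi(t)=\varphi(T-t)$. Its initial state $\phi(0)=\psi$ does not depend on $T$, and its profile converges weakly to $\cR(w-\zeta)$. The same argument gives
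\begin{equation}\label{eq:duallimit}
\cR(w-\zeta+c')\in\cG'\quad\text{for some }c'\in\R^d,
\end{equation}
with $c'=0$ if $\psi=0$. Thus $w-\zeta+c'$ is orthogonal to $\cG$.

By Lemma \ref{lem:flag}(a), these two facts mean that $w(\tau)\in c+S_\tau$ and $w(\tau)-\zeta+c'\perp S_\tau$ for a.e. $\tau$. These are the optimality conditions for \eqref{eq:cascade}. Explicitly, $w(\tau)-c$ is the orthogonal projection of the fixed vector $\zeta-c'-c$ onto $S_\tau$. This gives the assertions about the jumps.
\end{proof}

\section{From time averages to cascades}\label{sec:integral}

\begin{proof}[{\bf Proof of Theorem \ref{Th:integral}}]
(a) By Proposition \ref{prop:transport}, $V(T)/T$ is a mean of orthogonal projections of rank $p$, so it lies in $\cM$. Estimate \eqref{eq:universal} is Lemma \ref{lem:profiles}(c) with $H_1=V'(T\,\cdot)$ and $H_2\equiv M$.

\smallskip
(b) By polarization and \eqref{eq:average}, each of (i) and (ii) is equivalent to the convergence of $V(T)/T$ to some $M\in\cM$. In that case the right-hand side of \eqref{eq:universal} tends to zero, which gives (iii) with limit $\Pi_M(\cdot)\zeta$. Clearly (iii) implies (ii). Comparing with \eqref{eq:cascade} for $c=c'=0$ and all $\zeta$, we get $S_\tau=\ran\Pi_M(\tau)$ a.e.

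We record one more consequence. By \eqref{eq:duallimit}, $(I-\Pi_M(\cdot))\zeta\in\cR\cG'$ for all $\zeta$. The closed subspace $\cR\cG'$ is invariant under multiplication by bounded scalar functions, so it equals $\cG^\perp$. Thus every element of $\cG^\perp$ is a strong limit of elements of $\cG_T^\perp$. It follows that, under the statements in (b),
\begin{equation}\label{eq:subsequence}
T_j\to\infty,\quad f_j\in\cG_{T_j},\quad f_j\rightharpoonup f\qquad\Longrightarrow\qquad f\in\cG.
\end{equation}

\smallskip
(c) Let $f_T$ be the unique minimizer of $\mathcal L(f)=\int_0^1L(f)\,d\tau$ on $\cG_T$. Let $\bar w(\tau)=\argmin_{S_\tau}L$. This step function belongs to $\cG$, it is the unique minimizer of $\mathcal L$ on $\cG$, and $L(\bar w(\tau))\le L(0)$. Let $D$ be the convex hull of $0$ and the values of $\bar w$. Then $L\le L(0)$ on $D$.

Choose $g_T\in\cG_T$ with $g_T\to\bar w$ in $\cH$, and fix $0<\eps<1$. With $\rho_\eps$ as in the proof of Lemma \ref{lem:flag}, the functions $(1-\eps)\rho_\eps*g_T\in\cG_T$ converge uniformly to $h_\eps=(1-\eps)\rho_\eps*\bar w$. The values of $h_\eps$ lie in $(1-\eps)D$. Since $L$ is convex and finite near $0$, this compact set lies in the interior of $\{L<\infty\}$, where $L$ is continuous. Hence $\limsup\mathcal L(f_T)\le\mathcal L(h_\eps)$.

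We have $L(h_\eps)\le L(0)$ everywhere. Outside a set of measure at most $(d+1)\eps$ we have $h_\eps=(1-\eps)\bar w$, and there $L(h_\eps)\le(1-\eps)L(\bar w)+\eps L(0)$. Letting $\eps\to0$ gives
\begin{equation}\label{eq:limsup}
\limsup_{T\to\infty}\mathcal L(f_T)\le\mathcal L(\bar w).
\end{equation}

By strong convexity and $\mathcal L(f_T)\le L(0)$, the family $(f_T)$ is bounded in $\cH$. Its weak limit points lie in $\cG$ by \eqref{eq:subsequence}. By \eqref{eq:limsup} and weak lower semicontinuity, they all equal $\bar w$. Finally, write $\mathcal L=\mathcal L_0+\kappa\|\cdot\|_\cH^2$ with $\kappa>0$ and $\mathcal L_0$ convex and lower semicontinuous. Then \eqref{eq:limsup} forces $\limsup\|f_T\|_\cH\le\|\bar w\|_\cH$, so the convergence is strong.
\end{proof}

The trace identity gives a test for the cascade to have only one stage.

\begin{corollary}\label{cor:single}
Take zero data, and suppose that $\min J^T=o(T)$ for all $\zeta$ in an $m$-dimensional subspace $S\subset\R^d$. Then, for every $\zeta\in\R^d$, the profile converges strongly to the orthogonal projection of $\zeta$ onto $S$.
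\end{corollary}

\begin{proof}
Every limit point $M\in\cM$ of $V(T)/T$ vanishes on $S$. Since $M\le I$ and $\tr M=p=\dim S^\perp$, it is the orthogonal projection onto $S^\perp$. Apply Theorem \ref{Th:integral}(b).
\end{proof}

\section{Realization of all profiles}\label{sec:realization}

We first show how to produce a convolution kernel with a prescribed optimal cost. Given a continuous $q:[0,\infty)\to\R^{p\times m}$, set
\begin{equation}\label{eq:Dirac}
Q=\begin{pmatrix}0&q^\top\\-q&0\end{pmatrix},\qquad U'=QU,\quad U(0)=I,\qquad H=U^\top PU.
\end{equation}

\begin{lemma}\label{lem:Weyl}
Suppose that, for $\re s>R>0$, the Riccati equation
\begin{equation}\label{eq:Riccati}
\partial_tY=sY-q-Yq^\top Y,\qquad t\ge0,
\end{equation}
has a solution $Y(t,s)$ that is holomorphic in $s$, real for real $s$, and $O(1/|s|)$ uniformly in $t$. Let $k_0\in L^2_{\rm loc}[0,\infty)$ be the function with Laplace transform $G_0=Y(0,\cdot)$. Then the orthogonal projection of $\zeta$ onto $\{(u,k_0*u)\}\subset L^2(0,T;\R^d)$ is $w(t)=W_{H(T\cdot)}(t/T)\zeta$, and
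\[
\int_0^T|w-\zeta|^2\,dt=\int_0^T\langle H\zeta,\zeta\rangle\,dt.
\]
\end{lemma}

\begin{proof}
Write $\Theta=\Theta_H$. The matrix $\Phi=U\Theta^{-1}$ solves $\Phi'=(sP+Q)\Phi$ with $\Phi(0)=I$. Let $Z_1'=q^\top YZ_1$ and $Z_2'=-Yq^\top Z_2$, with $Z_1(0)=I_m$ and $Z_2(0)=I_p$. By \eqref{eq:Riccati} and uniqueness for linear differential equations,
\[
\Phi\begin{pmatrix}I\\G_0\end{pmatrix}=\begin{pmatrix}I\\Y\end{pmatrix}Z_1,\qquad (-Y\ \ I)\,\Phi=e^{st}Z_2\,(-G_0\ \ I).
\]
For fixed $T$, the matrices $Z_1(T)$ and $Z_2(T)^{-1}$ are bounded on $\re s>R$. On that half-plane, therefore,
\begin{equation}\label{eq:Weylbounds}
\Theta(T,s)^{-1}\begin{pmatrix}I\\G_0(s)\end{pmatrix}=O(1),\qquad (-G_0(s)\ \ I)\,\Theta(T,s)=O(|e^{-sT}|).
\end{equation}

By the Paley--Wiener theorem, a function whose Laplace transform is $O(|e^{-sT}/s|)$ on a right half-plane vanishes on $(0,T)$. Extend $w=(u,y)$ by $\zeta$ for $t>T$ and by $0$ for $t<0$. Then $\widehat w=\Theta(T,s)\zeta/s$, so the second bound in \eqref{eq:Weylbounds} gives $y=k_0*u$ on $(0,T)$.

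Next let $f=(f_1,f_2)$ be defined by $f(t)=\zeta-w(T-t)$ for $t>0$. By \eqref{eq:unscaled} and Lemma \ref{lem:profiles}(a),
\[
\widehat f(s)=\frac{e^{-sT}}{s}\Theta(T,-s)\zeta=\frac{e^{-sT}}{s}\big(\Theta(T,s)^{-1}\big)^\top\zeta.
\]
The first bound in \eqref{eq:Weylbounds} gives $f_1+k_0^\top*f_2=0$ on $(0,T)$. This says that $\zeta-w$ is orthogonal to the graph, so $w$ is the projection. Consequently $\int_0^T|w-\zeta|^2=\int_0^T\langle\zeta-w,\zeta\rangle$, and Lemma \ref{lem:profiles}(b) gives the last formula.
\end{proof}

The second lemma turns a function holomorphic at infinity into an ensemble.

\begin{lemma}\label{lem:moments}
Let $n,B,C$ be as in Theorem \ref{Th:realization}{\rm(b)}. Suppose that $G(s)=\sum_{j\ge0}g_js^{-j-1}$ converges for large $|s|$, with $g_j\in\R^{p\times m}$ and $g_0=CB$. Then $G$ is the transfer function of an ensemble of the form described there.
\end{lemma}

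\begin{proof}
Consider the real $n\times n$ matrices $\sJ$ that are similar to $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)\oplus0_{n-2}$. They include $te_1e_2^\top-t^{-1}e_2e_1^\top$ for all $t\ne0$. Their span therefore contains $e_1e_2^\top$ and its conjugates, and hence all matrices of trace zero. The matrix $E=-\sJ^2$ has trace $2$ and satisfies $E^2=E$, $E\sJ=\sJ E=\sJ$. So finitely many pairs $E_l,\sJ_l$, $1\le l\le\nu$, span $\R^{n\times n}$. For some $K,\lambda>0$ we can then write
\[
C^\top g_jB^\top=\sum_{l=1}^\nu(a_{jl}E_l+b_{jl}\sJ_l),\qquad |a_{jl}|+|b_{jl}|\le K\lambda^j,\qquad j\ge1.
\]
On $\Omega=\{1,\dots,\nu\}\times(\R/2\pi\mathbb Z)$, let $A(l,\theta)=-r(\cos\theta\,E_l+\sin\theta\,\sJ_l)$, and let $\mu$ have the density
\[
\frac1{2\pi}\Big(\frac1\nu+2\sum_{j\ge1}r^{-j}\big(a_{jl}\cos j\theta+b_{jl}\sin j\theta\big)\Big).
\]
For large $r$ this is a positive real-analytic probability density. For $j\ge1$ we have $(-A)^j=r^j(\cos j\theta\,E_l+\sin j\theta\,\sJ_l)$, so $\E[(-A)^j]=C^\top g_jB^\top$. Thus $C\,\E[(-A)^j]B=g_j$ for all $j\ge0$.
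\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Th:realization}}]
Part (a) is Lemma \ref{lem:profiles}(d) together with Proposition \ref{prop:transport}. We prove (b) in four steps.

\smallskip
\emph{Step 1: a slowly moving projection.} Every element of $\cM$ is a convex combination of at most $d$ orthogonal projections of rank $p$. To see this, diagonalize it and note that the polytope $\{\lambda\in[0,1]^d:\sum\lambda_i=p\}$ has dimension $d-1$ and has its vertices in $\{0,1\}^d$. Each such projection equals $e^{-\Sigma}Pe^{\Sigma}$ for a real skew-symmetric $\Sigma$ with $\|\Sigma\|\le\pi$.

Let $I_j=[j^4,(j+1)^4)$ for $j\ge1$. Applying the above to the mean of $H_*$ on $I_j$, we find a skew-symmetric step function $\Sigma_j$ with at most $d$ steps on $I_j$, zero elsewhere, such that $\|\Sigma_j\|\le\pi$ and
\[
\int_{I_j}e^{-\Sigma_j}Pe^{\Sigma_j}\,dt=\int_{I_j}H_*\,dt.
\]
Fix a probability density $\rho\in C_c^\infty(0,1)$ and put
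\[
\rho^{(j)}(t)=j^{-2}\rho(t/j^2),\qquad \Sigma=\sum_{j\ge1}\rho^{(j)}*\Sigma_j,\qquad H=e^{-\Sigma}Pe^{\Sigma}.
\]
Then $H$ is a smooth family of orthogonal projections of rank $p$, and $H(0)=P$. Only the terms with indices $j-1$ and $j$ contribute to $\Sigma$ on $I_j$. Outside a subset of $I_j$ of measure $O(j^2)$, the function $\Sigma$ is locally constant and equal to $\Sigma_j$. On that subset $H'=O(j^{-2})$ and $H''=O(j^{-4})$. Since $|I_j|=O(j^3)$,
\begin{equation}\label{eq:step1}
\int_0^T(H-H_*)\,dt=O(T^{3/4}).
\end{equation}

We bring $H$ to the form \eqref{eq:Dirac} by Kato's parallel transport. Let $\Xi=HH'-H'H$, which is skew-symmetric, and solve $U'=U\Xi$, $U(0)=I$. From $H^2=H$ we get $H\Xi-\Xi H=H'$, so $UHU^\top$ is constant and equal to $P$. Also $H\Xi H=(I-H)\Xi(I-H)=0$. Hence $Q=U\Xi U^\top$ has the block form in \eqref{eq:Dirac}, and $U'=QU$. Moreover $Q'=U(HH''-H''H)U^\top$. It follows that
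\[
\sup_{I_j}\|q\|=O(j^{-2}),\qquad \int_{I_j}\|q\|=O(1),\qquad\int_{I_j}\|q'\|=O(j^{-2}).
\]
The weight $b(t)=(1+t)^{-1/4}$ is comparable to $1/j$ on $I_j$. Thus, for some $K>0$,
\begin{equation}\label{eq:weight}
\|q(t)\|+\int_t^\infty\|q'\|\,dr+\int_t^\infty\|q\|\,b^2\,dr\le Kb(t),\qquad t\ge0.
\end{equation}

\smallskip
\emph{Step 2: a kernel with cost matrix $\int_0^TH$.} Let $R=8K^2$ and $\mathcal D=\{s\in\CC_+:|s|>R\}$. For $s\in\mathcal D$ consider
\[
Y(t)=\int_t^\infty e^{-s(r-t)}\big(q+Yq^\top Y\big)(r)\,dr
\]
in the space of continuous functions with norm $\|Y\|_b=\sup_t\|Y(t)\|/b(t)$. The term containing only $q$ equals $s^{-1}\big(q(t)+\int_t^\infty e^{-s(r-t)}q'(r)\,dr\big)$. By \eqref{eq:weight}, its norm is at most $K/|s|$, and the quadratic term has norm at most $K\|Y\|_b^2$. So the right-hand side maps the ball of radius $2K/|s|$ into itself, with Lipschitz constant at most $4K^2/|s|\le1/2$.

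The Picard iterates are holomorphic in $s$, are real for real $s$, and converge uniformly. Their limit solves \eqref{eq:Riccati}. Therefore Lemma \ref{lem:Weyl} applies. In addition, $G_0=Y(0,\cdot)$ is holomorphic and bounded on all of $\mathcal D$.

\smallskip
\emph{Step 3: correction at infinity.} We use Vitushkin's localization. Let $\chi$ be a smooth real radial function on $\CC$, equal to $0$ for $|s|\le2R$ and to $1$ for $|s|\ge3R$. With $d^2\lambda$ the area measure, define
\[
G_1(s)=\frac1\pi\int_{\mathcal D}\frac{G_0(\lambda)\,\bar\partial\chi(\lambda)}{s-\lambda}\,d^2\lambda.
\]
This function is bounded and continuous on $\CC$, real on $\R$, holomorphic for $|s|<2R$ and for $|s|>3R$, and zero at infinity. On $\CC_+$ it satisfies $\bar\partial G_1=G_0\bar\partial\chi$ in the sense of distributions. Hence $G_2=\chi G_0-G_1$ is bounded and holomorphic on $\CC_+$, and it equals $-G_1$ near $0$. Put
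\[
G=G_1+\frac{N_1}{s+1}+\frac{N_2}{(s+1)^2},\qquad \Delta=G_2-\frac{N_1}{s+1}-\frac{N_2}{(s+1)^2},
\]
where $N_1=CB-\lim_{s\to\infty}sG_1(s)$ and $N_2=-G_1(0)-N_1$. By Lemma \ref{lem:moments}, $G$ is the transfer function of an ensemble of the required form. Let $k$ and $V$ be its kernel and its cost matrix. By construction, for some $K_1$,
\begin{equation}\label{eq:Delta}
G_0-G=\Delta\quad\text{for large }\re s,\qquad \|\Delta(s)\|\le K_1\min(1,|s|)\quad\text{on }\CC_+.
\end{equation}

\smallskip
\emph{Step 4: comparison of the costs.} Let $u$ be the optimal control on $(0,T)$ for either of the kernels $k_0$ and $k$, extended by $v$ for $t>T$. By Lemma \ref{lem:Weyl} or Proposition \ref{prop:transport}, the corresponding pair satisfies \eqref{eq:unscaled}, with $H$ or $V'$ respectively. Lemma \ref{lem:profiles}(a) gives $|\widehat u(s)|\le|\zeta|/|s|$ on $\CC_+$. By \eqref{eq:Delta}, $|\Delta\widehat u|\le K_1|\zeta|\min(1,1/|s|)$ on $\CC_+$. The Paley--Wiener theorem yields
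\[
\|(k_0-k)*u\|_{L^2(0,\infty)}\le K_2|\zeta|,
\]
with $K_2$ independent of $T$. So the distances in $L^2(0,T;\R^d)$ from $\zeta$ to the two graphs differ by at most $K_2|\zeta|$. Both distances are at most $\sqrt T|\zeta|$. Comparing their squares gives $\|V(T)-\int_0^TH\|\le2K_2\sqrt T$. With \eqref{eq:step1}, this proves (b).

\smallskip
For the first claim in (c), take $H_*\equiv M$. For the second, choose $H_j:(0,1)\to\cM$ so that every element of the compact set $\cW$ is a limit point of the sequence $(W_{H_j})$. Put $T_j=j!$ for $j\ge1$, $T_0=0$, and $H_*(t)=H_j(t/T_j)$ on $(T_{j-1},T_j)$. For the ensemble given by (b),
\[
\sup_{0\le r\le1}\Big\|\int_0^r\big(V'(T_j\,\cdot)-H_j\big)\Big\|=O\big(1/j+T_j^{-1/4}\big).
\]
Lemma \ref{lem:profiles}(c) completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor:question}}]
Here $n=m=p$ and $B=C=I$. With $K_C=I-A$ and $K_B=I-A^\top$, both left-hand sides in \eqref{eq:HLZassumption} equal $|\E f|^2$. Now take the second ensemble of Theorem \ref{Th:realization}(c). Both $P$ and $I-P$ belong to $\cM$. So, for $\zeta=(0,z)$, the constants $(I-P)\zeta=0$ and $P\zeta=(0,z)$ are limit points of $\tw^T$.
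\end{proof}

\section{Turnpike property for dissipative systems}\label{sec:dissipative}

A bounded holomorphic matrix function $F$ on $\CC_+$ acts on $L^2(0,\infty)$ by multiplication of Laplace transforms. This action is causal, so it induces an operator $[F]$ on $L^2(0,1)$. If $F_j\to F$ pointwise and boundedly, then $[F_j]\to[F]$ strongly. This follows from Plancherel's theorem on the line $\re s=1$ and dominated convergence.

\begin{proof}[{\bf Proof of Theorem \ref{Th:dissipative}}]
The hypotheses give $\cC=\cB^*$ and $G+G^*\ge0$ on $\CC_+$. So $F=(I+G)^{-1}$ is holomorphic on $\CC_+$, with $\|F\|\le1$. Put $F_T(s)=F(s/T)$. Parametrizing pairs by $e=u+y$, we obtain
\[
\cG_T=\big\{([F_T]e,\ e-[F_T]e):\ e\in L^2(0,1;\R^m)\big\}.
\]

Suppose first that $N$ exists. By Vitali's theorem, $F_T\to N$ on $\CC_+$, so $[F_T]\to N$ strongly. Hence $\dist(\zeta,\cG_T)\to0$ for every $\zeta\in S$. Since $\dim S=m$, \eqref{eq:average} and Corollary \ref{cor:single} give the conclusion for zero data.

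By linearity, it remains to bound the optimal pair for $\zeta=0$ and arbitrary data. In that case \eqref{eq:OS} gives
\[
\frac{d}{dt}\langle x,\varphi\rangle=-|w^T|^2,\qquad \frac12\frac{d}{dt}\|x\|^2\le\langle u,y\rangle,\qquad -\frac12\frac{d}{dt}\|\varphi\|^2\le-\langle u,y\rangle.
\]
The two inequalities imply $\|x(T)\|^2+\|\varphi(0)\|^2\le\|x_0\|^2+\|\psi\|^2$. Therefore
\[
\int_0^T|w^T|^2\,dt=\langle x_0,\varphi(0)\rangle-\langle x(T),\psi\rangle\le\|x_0\|^2+\|\psi\|^2,
\]
and this part of the profile tends to zero.

Conversely, assume the statements in Theorem \ref{Th:integral}(b). By Montel's theorem, every sequence tending to infinity has a subsequence $(T_j)$ along which $F_{T_j}$ converges on $\CC_+$ to some $F_\infty$. We claim that
\[
\cG=\big\{([F_\infty]e,\ e-[F_\infty]e):\ e\in L^2(0,1;\R^m)\big\}.
\]
The inclusion $\supset$ follows from \eqref{eq:subsequence}. For the other one, approximate $(u,y)\in\cG$ by $(u_j,y_j)\in\cG_{T_j}$ and pass to the limit in $u_j=[F_{T_j}](u_j+y_j)$.

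The space $\cG$ is invariant under multiplication by bounded scalar functions. So $[F_\infty]$ commutes with these multiplications, and it is multiplication by a matrix function $N(\tau)$. It also commutes with integration, which gives $\tau N(\tau)=\int_0^\tau N$. Thus $N$ is constant. It is determined by $\cG$, so it does not depend on the sequence.

Apply this to the sequence $(\ell T_j)$ for any $\ell>0$. We find $[F_\infty(\cdot/\ell)]=N$, that is, $F_\infty$ acts as $N$ on $L^2(0,\ell)$. Since $\ell$ is arbitrary, $F_\infty\equiv N$. In particular $F(1/T_j)\to N$, and hence $F(s)\to N$ as $s\downarrow0$.
\end{proof}

\section{Explicit examples}\label{sec:examples}

In this section $n=m=p=2$, $B=C=I$ and $\sJ=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. We take zero data.

\subsection{A cascade with three stages}
Let $\omega$ have the semicircle density $\frac1{2\pi}\sqrt{4-\omega^2}$ on $[-2,2]$, and let $A(\omega)=\omega I+\beta\sJ$ with $\beta\ge0$. The function $g(s)=\E[(s+\omega)^{-1}]$ satisfies $g^2-sg+1=0$, and $G(s)=g(sI+\beta\sJ)$. Thus \eqref{eq:Riccati} holds with $q(t)=e^{-\beta t\sJ}$ and $Y(t,s)=q(t)G(s)$. The solution of \eqref{eq:Dirac} is $U(t)=\diag(I,e^{-\beta t\sJ})\,e^{t\Lambda}$, with $\Lambda$ as below. Lemma \ref{lem:Weyl} gives
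\[
V'(t)=e^{-t\Lambda}Pe^{t\Lambda},\qquad \Lambda=\begin{pmatrix}0&I\\-I&\beta\sJ\end{pmatrix}.
\]
Identify $\R^2$ with $\CC$ and $\sJ$ with $i$, and put $\gamma=\frac12(\sqrt{\beta^2+4}-\beta)$. Then $\Lambda$ has the distinct eigenvalues $-i\gamma$ and $i/\gamma$, with orthogonal eigenvectors $(1,-i\gamma)$ and $(1,i/\gamma)$. Hence $V(T)=TM+O(1)$, where $M$ is the diagonal part of $P$ in this basis. The eigenvalues of $M$ are $\gamma^2/(1+\gamma^2)$ and $1/(1+\gamma^2)$.

For $\beta=3/2$ we have $\gamma=1/2$. With $\zeta=(0,z)$, Theorem \ref{Th:integral} gives
\[
\tw^T\longrightarrow
\begin{cases}
(0,\,0),&0<\tau<1/5,\\
\big(\tfrac25\sJ z,\ \tfrac15z\big),&1/5<\tau<4/5,\\
(0,\,z),&4/5<\tau<1,
\end{cases}
\qquad\text{in }\cH.
\]
Here $A(\omega)$ is uniformly invertible and $\E[A^{-1}]=-\frac12\sJ$. So the middle stage is the optimal pair of the stationary problem, and it occupies three fifths of the horizon.

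\subsection{Optimality of the exponent}
Take $\beta=0$ above. Then $M=\frac12I$, and the right-hand side of \eqref{eq:universal} is $O(T^{-1/2})$. The proof of Lemma \ref{lem:Weyl} shows that
\[
e^{i\xi T/2}\,\Theta_{V'}(T,i\xi)=e^{-T\Lambda_\xi}e^{T\Lambda},\qquad \Lambda_\xi=\Lambda+i\xi(P-\tfrac12I).
\]
We have $\Lambda_\xi^2=-\kappa^2I$ with $\kappa=\sqrt{1+\xi^2/4}$. So $e^{-T\Lambda_\xi}=e^{-\kappa T\Lambda}+O(|\xi|)$ as $\xi\to0$, uniformly in $T$. For $\xi=\theta/\sqrt T$ with $\theta$ fixed, the displayed matrix therefore tends to $e^{-\theta^2\Lambda/8}$. By \eqref{eq:unscaled}, Plancherel's theorem and Fatou's lemma,
\[
\liminf_{T\to\infty}\frac1{\sqrt T}\int_0^T|w^T(t)-\Pi_M(t/T)\zeta|^2\,dt\ge\frac{2|\zeta|^2}{\pi}\int_\R\frac{\sin^2(\theta^2/16)}{\theta^2}\,d\theta.
\]
Thus the exponent $1/2$ in \eqref{eq:universal} cannot be increased.

\subsection{A turnpike that the stationary problem misses}
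Let $A(\omega)=\omega\sJ$ with $\omega$ uniform on $[-1,1]$. Then $G(s)=\arctan(1/s)\,I$ for $s>0$, and Theorem \ref{Th:dissipative} applies with $S=\{(u,y):y=\frac\pi2u\}$. For $\zeta=(0,z)$ the turnpike control is $2\pi z/(4+\pi^2)$. On the other hand, the only solution of $Ax=u$ with $x\in X$ is $x=0$, $u=0$.

\section{Open problems and further commentaries}\label{sec:open}

We close with an extension and with the questions that our results leave open.

\medbreak
$\bullet$ The passage from time averages to profiles does not need finitely many controls or observations. The next statement covers costs that penalize every realization, as in \cite{HLeZ}, and evolution equations with distributed control.

\begin{proposition}\label{prop:Hilbert}
Let $-\cA$ generate a strongly continuous semigroup on a Hilbert space. Let $\cB$ and $\cC$ be bounded, with Hilbert control and observation spaces, and take zero data. Suppose that $\frac1T\int_0^Tw^T\,dt$ converges in norm for every target $\zeta$, and call the limit $(I-M)\zeta$. Then $M$ is self-adjoint, $0\le M\le I$, and $\tw^T\to\Pi_M(\cdot)\zeta$ in $L^2(0,1)$ for every $\zeta$.
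\end{proposition}

\begin{proof}
Formula \eqref{eq:average} remains valid. So $0\le V(T)/T\le I$ and $V(T)/T\to M$ strongly.

Suppose first that $\cA$ is bounded. The isometries \eqref{eq:isometry} are norm continuous in $T\ge0$ and start at the identity. Their range projections are then norm continuous too, so these isometries are onto. Apart from the dimension count, the proof of Proposition \ref{prop:transport} now applies unchanged. Put
\[
D_T(r)=\frac{V(Tr)}T-rM,\qquad \eta(r)=e^{-i\xi(1-r)M}\zeta,\qquad f_T=\tw^T-\Pi_M(\cdot)\zeta.
\]
With $\Theta(r)=\Theta_{V'(T\cdot)}(r,i\xi)$ we have $(\Theta\eta)'=-i\xi\,\Theta D_T'\eta$. Integrating by parts and using \eqref{eq:WH}, we get
\[
|\widehat{f_T}(i\xi)|\le|D_T(1)\zeta|+|\xi|\int_0^1\big(|D_T\eta|+|D_TM\eta|\big)\,dr,\qquad |\widehat{f_T}(i\xi)|\le2|\zeta|\min(1,1/|\xi|).
\]
These two estimates hold for every fixed self-adjoint $M$ with $0\le M\le I$.

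For unbounded $\cA$, apply them to its Yosida approximations. For each horizon, the corresponding operators $\Gamma_T$ and $\Gamma_T^*$ converge strongly. Hence so do the optimal pairs and the operators $V(T)$, and both estimates pass to the limit.

As $T\to\infty$, $D_T(r)\to0$ strongly for each $r$, with $\|D_T(r)\|\le1$. The first estimate gives $\widehat{f_T}(i\xi)\to0$ for each $\xi$. The second allows dominated convergence in Plancherel's formula.
\end{proof}

\medbreak
$\bullet$ By Theorem \ref{Th:realization}, real-analytic dependence on the parameter does not guarantee that the ergodic cost matrix exists. We do not know whether it always exists when the coefficients and the density are semialgebraic.

\medbreak
$\bullet$ The ensembles of Theorem \ref{Th:realization} contain unstable members, while Theorem \ref{Th:dissipative} uses both dissipativity and collocation. Which $M\in\cM$ occur when $A+A^\top\ge0$ but $B$ and $C$ are arbitrary?

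\medbreak
$\bullet$ Estimate \eqref{eq:universal} is a mean-square bound. It would be useful to find conditions on $V$ under which the optimal pair approaches each stage of the cascade uniformly, away from the switching times and the endpoints.

\end{document}
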